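\documentclass[11pt,oneside]{article}
\usepackage[top=1in,bottom=1.2in,left=1.1in,right=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rem}[1]{\vspace{0.3cm}\noindent\textbf{Remark #1:}}

\begin{document}

\title{\textbf{The Limits of Bandwidth Selection in Nonparametric Quantile Regressions for Panel Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how well a quantile partial effect can be estimated in the additive nonparametric panel model of Chen (2019) when the amount of smoothing must be chosen from the data. Observations are independent, $N\asymp T^{\kappa}$, and rates are given up to logarithmic factors. For $\kappa>1$ we construct two sequences of models such that every estimator, on one of them, is less accurate by the factor $\min\{(N/T)^{1/4},T\}$ than local linear quantile regression with a suitable deterministic bandwidth. We then take any finite list of H\"older classes, indexed by the smoothness $s\geq2$ of the regression function and the smoothness $r\geq1$ of the error density, and find all the rates that one estimator can attain on them simultaneously. Either index can be adapted to when the other is known. Adaptation to both is possible for every list if and only if $\kappa\leq1$. For two classes whose indices are ordered in opposite ways, it fails by a power of $T$ exactly when $\kappa$ lies in an explicit, nonempty and bounded interval.

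\vspace{0.2cm}
\noindent\textbf{Keywords}: Panel data, quantile regressions, incidental parameters, bandwidth selection, adaptation.

\noindent\textbf{JEL codes}: C14, C21, C23.
\end{abstract}

\section{Introduction}

This paper is about the choice of bandwidth in nonparametric quantile regressions with individual effects. Fix a quantile level $\tau$, and let
\begin{equation}\label{model}
Y_{it}=q(X_{it})+\lambda_i+u_{it},\qquad P[u_{it}\leq0|X_{it}]=\tau,\qquad i\leq N,\ t\leq T,
\end{equation}
where $X_{it}\in\mathbb{R}^d$, the function $q$ is unknown and the effects $\lambda_i$ are unrestricted. The target is the \textit{quantile partial effect} (QPE) $\beta=\nabla q(x_0)$ at a given point $x_0$. \citet{chen} estimates $\beta$ by \textit{local linear quantile regression} (LLQR) and by a smoothed version of it. He obtains normal limits when $N\ll T^{2/(d+4)}$ and when $N\asymp Th^d$ respectively, where $h$ is a deterministic bandwidth. His paper ends with the question of how the bandwidth should be chosen.

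A full extension of his results would allow $N$ to exceed $T$, as it usually does, and would select $h$ from the data. Experience with cross sections suggests that the selection should cost only a logarithm. We show that once $N$ is a larger power of $T$, it can cost a power of $T$, and we determine the cost. We assume independent observations and $N\asymp T^\kappa$, and we ignore logarithmic factors.

The first result concerns LLQR itself. For $\kappa>1$, Theorem 1 gives two sequences of models, each of which satisfies Chen's conditions on the data generating process and has a deterministic bandwidth at which LLQR is accurate. Every estimator loses the factor $\min\{(N/T)^{1/4},T\}$ against this benchmark in one of the two.

The second result describes what remains possible. Let $\cP(s,r)$ be the class of models in which $q$ has H\"older smoothness $s\geq2$ and the conditional error densities have H\"older smoothness $r\geq1$; the other regularity conditions are in Section 4. Define
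\begin{equation}\label{exponents}
e_O(s)=\frac{(\kappa+1)(s-1)}{2s+d},\qquad e_I(s,r)=\frac{(r+1)(s-1)}{2s},\qquad e_D(s)=\frac{(\kappa+3)(s-1)}{2(2s+d)}.
\end{equation}
By Theorem 2, a single estimator can have the rates $T^{-\gamma_j}$ on finitely many classes $\cP(s_j,r_j)$ if and only if $\gamma_j\leq\min\{e_O(s_j),e_I(s_j,r_j)\}$ for every $j$ and
\[
\min\{\gamma_j,\gamma_k\}\leq\max\{e_I(s_j,r_k),e_D(s_j)\}\quad\text{whenever } s_j<s_k\text{ and } r_j>r_k.
\]
The first condition is the limit that applies when the class is known. The second is the price of not knowing it. There is no price when $\kappa\leq1$, and for every $\kappa>1$ there is a price for some pair of classes. For a given pair with $s_j<s_k$ and $r_j>r_k$, adaptation is possible when $N$ is small, impossible when $N$ is larger, and possible again when $N$ is very large.

The reason is as follows. A small bump seen in the data may be a feature of $q$, which calls for a small bandwidth. It may also be an incidental-parameter bias, caused by a fine ripple in the error density near its $\tau$-quantile, which calls for a large bandwidth. A bump of width $h$ becomes visible at the height
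\[
\sigma(h)=(NTh^d)^{-1/2}.
\]
The ripple is harder to see. Each $\lambda_i$ can be located only to within $T^{-1/2}$, so the ripple is averaged away in the residuals and shows only in pairs of observations from the same individual. It becomes visible when the bias that it causes reaches
\[
\omega(h)=(NT^3h^{2d})^{-1/4}=(N/T)^{1/4}\sigma(h).
\]
Between these two heights the bump can be seen but its cause cannot be found. To prove that this is the only obstruction to adaptation, we construct an estimator together with a statistic that bounds its incidental-parameter bias to within $\omega(h)$.

\vspace{0.3cm}
\noindent\textbf{Other Related Literature}

For linear quantile panels, growth conditions on $N$ and $T$ were obtained by \citet{kato}, \citet{gk} and \citet{ggv}. Recently \citet{ahw} and \citet{cw} derived the $1/T$ bias of the unsmoothed estimator and justified jackknife corrections up to $N=o(T^3)$. In the second of these papers the admissible growth of $N$ depends on the smoothness of the error density. We borrow two ideas from both: profiling out the effects and then using convexity, and writing the mean of a score as an integral against the laws of uniform order statistics. \citet{ahw} also reweight the ranks to remove the leading bias, which we do to higher order. The linear slope involves no smoothing over the regressors, so the conflict studied here does not arise in these papers. We know of no earlier result on adaptation in model \eqref{model}.

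In standard pointwise problems, adaptation to H\"older smoothness costs a logarithm (\citealt{lepski}, \citealt{bl}). Larger costs can occur for classes that are not nested, and \citet{cl} analyze them by pairwise comparisons in Gaussian white noise. The last step of our construction follows their approach and Lepski's. The closest result is that of \citet{lg}. For density estimation under arbitrary contamination, they show that one can adapt to the smoothness or to the contamination proportion, but not to both. The need to know the noise level in deterministic inverse problems \citep{bak} is a similar phenomenon. In those problems the systematic error can be completely invisible. Here the model is correctly specified and the size of the systematic error can be partly learned. This is the source of the exponent $e_D$, of the threshold $N\asymp T$, and of the return of adaptation for very large $N$.

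\vspace{0.3cm}
\noindent\textbf{Structure of the Paper}

Section 2 sets out the notation and the examples behind the lower bounds. Section 3 describes the estimators, Section 4 states the results, and Section 5 evaluates them for one pair of classes. Section 6 concludes, and the appendix contains the proofs.

\section{The Model and Some Examples}

We work with model \eqref{model}. The regressors take values in $\cX=[-1,1]^d$, the level $\tau\in(0,1)$ and the point $x_0\in\cX$ are fixed, and we normalize $q(x_0)=0$. Limits are taken as $T\to\infty$ with $N\asymp T^\kappa$ for a fixed $\kappa>0$. Write $\ell=\log T$.

The H\"older norm of index $s>0$ is the largest of the sup norms of the partial derivatives of order at most $k=\lceil s\rceil-1$ and the $(s-k)$-H\"older constants of those of order $k$. Let $\|\cdot\|_{(s)}$ be the supremum of these norms over all indices in $(0,s]$. This is an equivalent norm, and it is nondecreasing in $s$.

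In the examples, the $X_{it}$ are i.i.d.\ uniform on $\cX$. Independently of them, the $Z_{it}$ are i.i.d.\ normal with variance one and $\tau$-quantile zero, with distribution function $F_0$ and density $f_0$. The \textit{reference model} is $Y_{it}=\lambda_i+Z_{it}$. Fix an infinitely differentiable $\phi$, supported in $[-1,1]^d$, with $|\phi|\leq1$ and $\phi(v)=v_1$ on $[-1/2,1/2]^d$. For a height $\epsilon$ and a width $h$, both in $(0,1]$ and depending on $T$, put
\[
q_1(x)=\epsilon\,\phi\Big(\frac{x-x_0}{h}\Big),\qquad \delta=\frac{1}{\ell\sqrt T},\qquad \psi(u)=e^{-Tu^2/2}\cos(u/\delta).
\]

\noindent\textbf{Example 1 (a bump):} $Y_{it}=q_1(X_{it})+\lambda_i+Z_{it}$. Here $\beta=(\epsilon/h,0,\ldots,0)'$.

\vspace{0.2cm}
\noindent\textbf{Example 2 (a ripple):} $Y_{it}=\lambda_i+u_{it}$, where the pairs $(X_{it},u_{it})$ are i.i.d.\ and
\begin{equation}\label{ripple}
P[u_{it}\leq u|X_{it}=x]=F_0(u-q_1(x))+A(x)\psi(u),\qquad A(x)=\tau-F_0(-q_1(x)).
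\end{equation}
The right-hand side equals $\tau$ at $u=0$, so $q=0$ and $\beta=0$.

\vspace{0.2cm}
\noindent\textbf{Example 3 (two phases):} $Y_{it}=\lambda_i+Z_{it}\pm q_1(X_{it})\cos(Z_{it}/\delta)$. For $\epsilon<\delta$ this is increasing in $Z_{it}$, so $q=\pm q_1$.

\vspace{0.2cm}
Example 1 has a rough regression function and smooth errors, and Example 2 has the reverse. In all three examples the effects are pure location shifts, so the additive structure holds at every quantile level.

\section{The Estimators}

Let $K$ be a bounded density supported in $[-1,1]^d$ with $K(v)=K(-v)$, and let $\rho_\tau(u)=(\tau-\one\{u\leq0\})u$. The LLQR estimator $\hat\beta^{LL}(h)$ of \citet{chen} is the slope in any solution of
\[
\min_{\eta_1,\ldots,\eta_N,\beta}\ \sum_{i=1}^N\sum_{t=1}^T\rho_\tau\big(Y_{it}-\eta_i-(X_{it}-x_0)'\beta\big)K\Big(\frac{X_{it}-x_0}{h}\Big).
\]

The upper bounds use a second procedure. Its inputs are an index $s\geq2$, a bandwidth $h$, an integer $m\geq1$ and a constant $L$. Its outputs are an estimator $\check\beta(s,h)$ and a \textit{bias statistic} $\hat V(s,h)$. Put
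\[
H=1/\ell,\qquad \nu=\lceil\ell^2\rceil,\qquad n=\lfloor T\ell^{-d-5}\rfloor,\qquad \Delta=\ell/\sqrt n,\qquad M=m^{m+1}.
\]
Take a cube $D\subset\cX$ of side $H$ that contains $x_0$, and cut it into $\lceil1/h\rceil^d$ equal cubes $B$, called cells, with centers $x_B$. For a cell $B$, and for $B=D$, let $\pi_B=|B|/|D|$. For each individual, keep the first $\nu(2\nu+1)n$ observations with $X_{it}\in D$ and divide them into blocks of length $n$. If some individual has too few, both outputs are zero.

Let $\mathcal A$ be the set of multiples of $h^s$ in $[-5dLH,5dLH]$. Let $\mathcal Q$ be the set of functions $g$ on $\cX$ with $\|g\|_{(s)}\leq L$ and $g(x_0)=0$, and let $\mathcal Q_h\subset\mathcal Q$ be a finite $h^s$-net in the sup norm.

The procedure has two ingredients. The first is a set of rank weights. For $l=0,\ldots,M$, let $k_l=\lfloor n\tau+l\sqrt n\rfloor$, and let $U_l$ be the $k_l$-th smallest of $n$ independent uniform variables on $(0,1)$. Choose $w_0,\ldots,w_M$ so that
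\begin{equation}\label{weights}
\sum_{l=0}^Mw_l\,\Ex[\mathsf p(U_l)]=\mathsf p(\tau)\quad\text{for all polynomials }\mathsf p\text{ of degree at most }M.
\end{equation}
Lemma 6 shows that this is possible for large $T$.

The second is a kernel that measures roughness, built from the piecewise polynomial wavelets of \citet{alpert}. For an interval $I$ of length $\Delta$, let $\Pi_j$ be the orthogonal projection in $L^2(I)$ onto the functions that are polynomials of degree less than $m$ on each of $2^j$ equal subintervals. Let $W_j=\Pi_{j+1}-\Pi_j$, with integral kernel $W_j(y,y')$, and put
\[
\mathcal K_I(y,y')=\Delta\sum_{j\geq0}2^{-2j/3}W_j(y,y').
\]
The sum is finite when $y\neq y'$. We set $\mathcal K_I=0$ on the diagonal and outside $I\times I$.

Start from $\tilde q=0$ and run $\nu$ rounds of the following steps. Each round uses $2\nu+1$ new blocks of every individual, and the residuals $\tilde u_{it}=Y_{it}-\tilde q(X_{it})$.

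\vspace{0.2cm}
\noindent\textbf{Step 1.} Let $\hat\xi_i$ be the sample $\tau$-quantile of the residuals in the first block, and let $I_i$ be the interval of length $\Delta$ centered at $\hat\xi_i$.

\vspace{0.2cm}
\noindent\textbf{Step 2.} Arrange the other blocks in $\nu$ pairs. For a pair $(\mathcal T,\mathcal T')$, let $\tilde u_{i(k)}$ be the ordered residuals in $\mathcal T'$. For every cell $B$ and every $a\in\mathcal A$, compute
\begin{align*}
\hat S_i(B,a)&=\frac{1}{n\pi_B}\sum_{t\in\mathcal T}\one\{X_{it}\in B\}\sum_{l=0}^Mw_l\big(\one\{\tilde u_{it}\leq\tilde u_{i(k_l)}+a\}-\tau\big),\\
\hat Q_i(B,a)&=\frac{1}{(n\pi_B)^2}\sum_{t\in\mathcal T}\sum_{t'\in\mathcal T'}\one\{X_{it}\in B,\ X_{it'}\in B\}\,\mathcal K_{I_i+a}(\tilde u_{it},\tilde u_{it'}).
\end{align*}
Compute $\hat Q_i(D,0)$ too. Average each statistic over $i$, and then take the median over the $\nu$ pairs, as in \citet{ny}. Call the results $\hat S(B,a)$, $\hat Q(B,a)$ and $\hat Q(D,0)$.

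\vspace{0.2cm}
\noindent\textbf{Step 3.} Let $\hat a_B$ minimize $|\hat S(B,a)|$ over $\mathcal A$. Replace $\tilde q$ by a function $\tilde q^+\in\mathcal Q_h$ that minimizes the range (maximum minus minimum over the cells) of $\tilde q^+(x_B)-\tilde q(x_B)-\hat a_B$.

\vspace{0.2cm}
After the last round, set
\[
\check\beta(s,h)=\nabla\tilde q(x_0),\qquad \hat V(s,h)=\Delta^{m+1}+\max\,(\hat Q\vee0)^{1/2},
\]
where the maximum is over all the medians $\hat Q$ from all rounds. The procedure serves to establish rates and is not meant for computation.

\section{Asymptotic Results}

Let $f_{X,i}$ be the density of $X_{it}$, and let $f_i(\cdot|x)$ be the density of $u_{it}$ given $X_{it}=x$. For $s\geq2$ and $r\geq1$, the class $\cP(s,r)$ consists of all models \eqref{model}, with arbitrary real effects, that satisfy the following assumptions for all $i$ and all $x,x'\in\cX$:
\begin{enumerate}
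\item[(C1)] The pairs $(Y_{it},X_{it})$ are independent over $i$ and $t$, and identically distributed over $t$.
\item[(C2)] $f_{X,i}(x)\geq1/L$, $f_i(0|x)\geq1/L$, $\|f_{X,i}\|_{(1)}\leq L$ and $\sup_u|f_i(u|x)-f_i(u|x')|\leq L|x-x'|$.
\item[(C3)] $\|q\|_{(s)}\leq L$.
\item[(C4)] $\|f_i(\cdot|x)\|_{(r)}\leq L$.
\end{enumerate}
The constant $L$ is fixed and known. We take it large enough that the reference model satisfies these bounds with $L/2$ in place of $L$, for the finitely many indices under consideration.

The class $\cP(3,1)$ corresponds to Assumptions (A1) to (A4) of \citet{chen}. The main differences are that we take $\cX$ to be a cube, bound the gradient of $q$, and impose (C4) on the whole line. His Assumption (B2) for the smoothed estimator corresponds to $r\geq6$.

\subsection{The Cost of Selecting the LLQR Bandwidth}

The first theorem compares every estimator with LLQR at a well chosen bandwidth.

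\begin{thm}
Let $\kappa>1$ and $x_0=0$, and put
\[
\Lambda=\min\{(N/T)^{1/4},T\},\qquad R=\ell\sqrt{\Lambda/(NT)}.
\]
Take $h=\Lambda^{-1/(d+2)}$ and $\epsilon=\Lambda\sigma(h)/\ell^3$ in Examples 1 and 2. Then both belong to $\cP(3,1)$ for large $T$, and:

(i) Whatever the effects, $\hat\beta^{LL}(h/2)-\beta=o_P(R)$ in Example 1, and $\hat\beta^{LL}(1)-\beta=o_P(R)$ in Example 2.

(ii) Let $P_{j,\lambda}$ be the law of the data in Example $j$ with effects $\lambda$. Every estimator $\hat\beta$ satisfies
\[
\max_{j=1,2}\ \sup_{\lambda\in\mathbb R^N}P_{j,\lambda}\Big[|\hat\beta-\beta|\geq\frac{\Lambda R}{2\ell^4}\Big]\geq\frac12-o(1).
\]
\end{thm}

\rem{1.1} Part (ii) covers LLQR, its smoothed version and their jackknife corrections, with tuning parameters chosen by any rule. The rule may even be told that one of these two models is true. As usual in results on uniform performance, the models change with $T$.

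\rem{1.2} The benchmark in (i) does not rely on a lucky cancellation of the smoothing bias. In each example, $q$ is exactly linear on the window that LLQR uses.

\subsection{The Rates That Can Be Attained Simultaneously}

Fix a list of classes $\cP_j=\cP(s_j,r_j)$, $j=1,\ldots,J$. A vector $(\gamma_1,\ldots,\gamma_J)$ of positive numbers is \textit{attainable} if there are a sequence of estimators $\hat\beta$ and a constant $C$ such that, for all large $T$,
\[
\sup_{P\in\cP_j}\big(\Ex_P|\hat\beta-\beta|^2\big)^{1/2}\leq\ell^{C}\,T^{-\gamma_j}\quad\text{for every }j\leq J.
\]
With the exponents in \eqref{exponents}, put $e^*(s,r)=\min\{e_O(s),e_I(s,r)\}$.

\begin{thm}
Let $\kappa>0$, $x_0\in\cX$, $s_j\geq2$ and $r_j\geq1$. A positive vector $(\gamma_1,\ldots,\gamma_J)$ is attainable if and only if both of the following hold:

(i) $\gamma_j\leq e^*(s_j,r_j)$ for every $j$.

(ii) $\min\{\gamma_j,\gamma_k\}\leq\max\{e_I(s_j,r_k),\,e_D(s_j)\}$ for all $j,k$ with $s_j<s_k$ and $r_j>r_k$.
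\end{thm}

\rem{2.1} Each exponent comes from a balance for a bump of height $h^s$ and slope $h^{s-1}$. If $h^{s-1}=T^{-\gamma}$, then
\begin{equation}\label{balance}
\frac{h^s}{\sigma(h)}\asymp T^{c_1(e_O(s)-\gamma)},\qquad \frac{h^s}{T^{-(r+1)/2}}=T^{c_2(e_I(s,r)-\gamma)},\qquad \frac{h^s}{\omega(h)}\asymp T^{c_1(e_D(s)-\gamma)},
\end{equation}
where $c_1=(2s+d)/(2s-2)$ and $c_2=s/(s-1)$. Thus $e_O$ is the \textit{oracle} exponent of \citet{stone} for $NT$ observations, $e_I$ is set by the \textit{incidental-parameter} bias $T^{-(r+1)/2}$, and $e_D$ by the level at which that bias can be \textit{detected}. The case $J=1$ shows that $e^*(s,r)$ is the minimax exponent of $\cP(s,r)$.

\rem{2.2} The exponents $\min\{e^*(s_j,r_j),e_D(s_j)\}$ are always attainable. For $\kappa>1$, ignorance of the class therefore costs no more than replacing the sample size $NT$ by $N^{1/2}T^{3/2}$. Condition (ii) involves only the smaller of two exponents, so with two classes the loss can be placed on either one.

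\vspace{0.3cm}
Say that \textit{adaptation is possible} for a list if the vector of its minimax exponents $e^*(s_j,r_j)$ is attainable.

\begin{cor}
(i) If all $s_j$ are equal, or all $r_j$ are equal, adaptation is possible for every $\kappa$.

(ii) For two classes with $s_1<s_2$ and $r_1>r_2$, adaptation is impossible if and only if $\kappa_-<\kappa<\kappa_+$, where
\[
\kappa_-=r_2+\frac{(r_2+1)d}{2s_1},\qquad \kappa_+=\frac{2(2s_1+d)}{s_1-1}\min\{e_I(s_1,r_1),e_I(s_2,r_2)\}-3.
\]
These numbers satisfy $\kappa_+>2\kappa_--1>\kappa_->1$.

(iii) Adaptation is possible for every finite list if and only if $\kappa\leq1$.
\end{cor}

\rem{2.3} Below $\kappa_-$, the incidental-parameter bias is smaller than the sampling error at the bandwidth suited to $s_1$. Above $\kappa_+$, there are enough pairs of observations to detect any bias that matters. The threshold in (iii) does not depend on $d$ or $\tau$, and it is the same at interior and boundary points.

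\section{A Numerical Illustration}

Let $d=1$. The class $\cP(3,6)$ has the smoothness that \citet{chen} assumes for his smoothed estimator. The class $\cP(5,1)$ keeps his weaker assumption on the errors and has a smoother $q$, as one would assume for a local polynomial of higher order. Here $\kappa_-=4/3$ and $\kappa_+=13/5$. Table 1 evaluates the formulas of Theorem 2.

\begin{table}[ht]
\centering
\caption{Exponents for $\cP(3,6)$ and $\cP(5,1)$ with $d=1$ and $N\asymp T^\kappa$.}
\vspace{0.1cm}
\begin{tabular}{l|cccccc}
\hline
$\kappa$ & $1$ & $4/3$ & $5/3$ & $2$ & $13/5$ & $3$\\
\hline
$e^*(3,6)$ & $4/7$ & $2/3$ & $16/21$ & $6/7$ & $36/35$ & $8/7$\\
$e^*(5,1)$ & $8/11$ & $4/5$ & $4/5$ & $4/5$ & $4/5$ & $4/5$\\
Bound (ii) on $\min\{\gamma_1,\gamma_2\}$ & $2/3$ & $2/3$ & $2/3$ & $5/7$ & $4/5$ & $6/7$\\
Adaptation possible & yes & yes & no & no & yes & yes\\
\hline
\end{tabular}
\end{table}

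At $\kappa=5/3$, knowing the class gives the rate $T^{-16/21}$ or $T^{-4/5}$. Knowing only that one of the two classes is correct gives $T^{-2/3}$ in the worst case. This is the minimax rate on the larger class $\cP(3,1)$, so the extra smoothness then brings no gain in the worst case.

\section{Conclusion}

When $N$ grows as a larger power of $T$, the individual effects can make bandwidth selection cost a power of the sample size. The cause is that the incidental-parameter bias affects the estimate before it can be detected. We have measured this cost for LLQR and found all the rates that can be attained simultaneously on finitely many H\"older classes. We have not determined the logarithmic factors. The upper bounds use independence over time and a procedure that is not practical, and it would be useful to have a simple version of the bias statistic.

\appendix
\numberwithin{equation}{section}

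\section{Proofs of the Main Results}

Throughout, $T$ is large. The constants $c,C>0$ and those in $O(\cdot)$ depend only on fixed quantities, and not on $T$, $i$ or the model within its class.

The lower bounds use Le Cam's argument (\citealt{tsy}, Chapter 2). The \textit{mixture} of a model is the law of the data when the $\lambda_i$ are drawn independently from $\mathcal N(0,1)$. Suppose that the QPEs of two models are a distance $G$ apart and that their mixtures are at total variation distance $o(1)$. Then, for any estimator, the two mixture probabilities of $|\hat\beta-\beta|\geq G/2$ sum to at least $1-o(1)$. Hence this event has probability at least $1/2-o(1)$ in one of the models, for some fixed effects.

\subsection{Proof of Theorem 1}

\begin{lemma}
Consider the conditions
\[
\text{(a) }\epsilon h^{-s}\to0,\qquad \text{(b) }\epsilon\delta^{-r-1}\to0\text{ and }\epsilon/(h\delta)\to0.
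\]
Example 1 belongs to $\cP(s,r)$ under (a), Example 2 under (b), and both models of Example 3 under (a) and (b).
\end{lemma}

\begin{proof}
If the derivatives of each order $k\geq0$ of a function are $O(\epsilon b^{-k})$, with $b\leq1$, then its norm $\|\cdot\|_{(s)}$ is $O(\epsilon b^{-s})$. Thus $\|q_1\|_{(s)}=O(\epsilon h^{-s})$, which settles Example 1.

In Example 2 we have $|\psi^{(k)}(u)|\leq C_k\delta^{-k}e^{-Tu^2/4}$, $|A|\leq C|q_1|$, $|\nabla A|\leq C\epsilon/h$ and $f_0(u-q_1(x))\geq ce^{-u^2}$. The derivative of \eqref{ripple} in $u$ is $f_0(u-q_1(x))(1+\zeta(u,x))$, where
\begin{equation}\label{zeta}
\zeta(u,x)=\frac{A(x)\psi'(u)}{f_0(u-q_1(x))},\qquad |\zeta(u,x)|\leq C|q_1(x)|\,\delta^{-1}e^{-Tu^2/8}.
\end{equation}
This derivative is positive for large $T$, so \eqref{ripple} is a distribution function. Its density differs from a translate of $f_0$ by $O(\epsilon\delta^{-r-1})$ in $\|\cdot\|_{(r)}$, equals $f_0(0)+o(1)$ at zero, and has gradient $O(\epsilon/(h\delta))$ in $x$.

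In Example 3, put $a=\pm q_1(x)$. The error is $u=Z+a(\cos(Z/\delta)-1)$. Divide by $\delta$ and apply the implicit function theorem. This gives $Z=u+a\Gamma(u/\delta,a/\delta)$, where $\Gamma$ is a fixed smooth function on $\mathbb R\times[-1/2,1/2]$ that is periodic in its first argument. The conditional distribution function of $u$ is $F_0(u+a\Gamma(u/\delta,a/\delta))$. Since $\epsilon\leq\delta/2$, its $k$-th derivative in $u$ differs from $F_0^{(k)}$ by $O(\epsilon\delta^{-k})$, and the derivative of its density in $a$ is $O(1/\delta)$. So the density is within $O(\epsilon\delta^{-r-1})$ of $f_0$ in $\|\cdot\|_{(r)}$ and has gradient $O(\epsilon/(h\delta))$ in $x$.
\end{proof}

\begin{lemma}
If $\epsilon/\delta\to0$ and $\epsilon=O(\omega(h)/\ell^3)$, the mixtures of Examples 1 and 2 are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
Consider one individual, and take expectations under the joint law of $(\lambda,X,Y)$ in Example 1. The variables $\zeta_t=\zeta(Y_t-\lambda,X_t)$ are i.i.d., and they have mean zero because $\int\psi'=0$. By \eqref{zeta}, their variance $\chi^2$ satisfies
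\[
T\chi^2\leq CT\epsilon^2h^d\delta^{-2}T^{-1/2}=C\ell^2\epsilon^2h^dT^{3/2}\leq C\ell^{-4}N^{-1/2}.
\]
The likelihood ratio of the mixture of Example 2 to that of Example 1 is
\[
\Ex\Big[\prod_{t}(1+\zeta_t)\,\Big|\,X,Y\Big]=1+\mathcal R_1+\mathcal R_2,\qquad \mathcal R_1=\sum_t\Ex[\zeta_t|X,Y],
\]
where $\mathcal R_2$ collects the products of two or more factors. These products are orthogonal, so Jensen's inequality gives
\[
\Ex\mathcal R_2^2\leq(1+\chi^2)^T-1-T\chi^2\leq(T\chi^2)^2=o(1/N).
\]

Next consider $\mathcal R_1$. Given $X$ and all outcomes but $Y_t$, the effect $\lambda$ is normal with variance $1/T$ and some mean $\bar\lambda_t$. Let $\varphi_T$ be the $\mathcal N(0,1/T)$ density. Given $X$, the product of $\Ex[\zeta_t|X,Y]$ and the density of $Y$ equals the density of the other outcomes times $A(X_t)(\psi'*\varphi_T)(Y_t-\bar\lambda_t)$. Hence $\Ex|\mathcal R_1|\leq T\int|\psi'*\varphi_T|$. Completing the square gives
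\[
(\psi*\varphi_T)(u)=2^{-1/2}e^{-\ell^2/4}\,e^{-Tu^2/4}\cos\big(u/(2\delta)\big),
\]
so $\Ex|\mathcal R_1|\leq CT\ell e^{-\ell^2/4}=o(1/N)$.

For $z=z_1+z_2\geq-1$ we have $(\sqrt{1+z}-1)^2\leq\min\{|z|,z^2\}\leq2|z_1|+4z_2^2$. The squared Hellinger distance for one individual is therefore $o(1/N)$. It is subadditive over independent individuals, and the claim follows.
\end{proof}

For the parameters of Theorem 1, the inequalities $(NT)^{-1/2}\leq T^{-1}\Lambda^{-2}$ and $\Lambda\leq T$ give
\begin{equation}\label{sizes}
\epsilon=\Lambda hR/\ell^4,\qquad \epsilon\leq\omega(h)/\ell^3,\qquad R\leq\epsilon\leq T^{-1}\Lambda^{-1/2},\qquad h\geq T^{-1/(d+2)}.
\end{equation}

\begin{lemma}
In Example 1 with the parameters of Theorem 1, all LLQR solutions satisfy $\hat\beta^{LL}(h/2)-\beta=o_P(R)$ and $\hat\beta^{LL}(1)=o_P(R)$.
\end{lemma}

\begin{proof}
We treat together Case 1, with bandwidth $b=h/2$ and $\beta^\circ=\beta$, and Case 2, with $b=1$ and $\beta^\circ=0$. Put $n_b=Tb^d$, $\varrho=bR$ and $q^\circ(x)=q_1(x)-x'\beta^\circ$. Then $n_b\to\infty$ and $Nn_b\varrho^2\geq c\ell^2$. In Case 1, $q^\circ$ vanishes on the window. Write a candidate slope as $\beta^\circ+\theta/b$, and consider $|\theta|\leq C\varrho$ for any fixed $C$.

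\noindent\textbf{Step 1 (Profiling):} For one individual, let $v_t=X_t/b$, $K_t=K(v_t)$ and
\[
\mathcal D(z)=\min_\eta\sum_tK_t\rho_\tau(z_t-\eta),\qquad \mu_t=\big(q^\circ(X_t)-v_t'\theta\big)\one\{K_t>0\}.
\]
The individual contributes $\mathcal D(Z+\mu)$ to the profiled objective $\mathcal M(\theta)$. The function $\mathcal D$ is convex, and for almost every $z$ it is differentiable with partial derivatives $K_t\alpha_t(z)$, where $|\alpha_t|\leq1$. If $\hat\eta$ is a minimizer, $K_t>0$ and $z_t\neq\hat\eta$, then $\alpha_t(z)=\tau-\one\{z_t<\hat\eta\}$. Define
\[
\mathcal S(\theta)=\sum_tK_tv_t\alpha_t(Z+\mu),\qquad \mathcal S^0=\sum_tK_tv_t\alpha_t(Z).
\]
Replacing one $X_t$ by $-X_t$ preserves the law of $(X,Z)$, all the kernel weights and $\alpha(Z)$. Thus $\mathcal S^0$ is conditionally a sum of bounded vectors with independent random signs. The number of nonzero terms is at most a binomial variable with mean at most $n_b$. It follows that $\Ex\mathcal S^0=0$ and $\Ex|\mathcal S^0|^4\leq Cn_b^2$.

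\noindent\textbf{Step 2 (Change of measure):} We have $|\mu_t|\leq\bar\mu$, where $\bar\mu=C\varrho$ in Case 1 and $\bar\mu=C\epsilon$ in Case 2. By \eqref{sizes}, $T\varrho^2\leq T\epsilon\varrho=o(\varrho)$ and $T\epsilon^2\leq\Lambda^{1/2}hR=o(\sqrt TR)$. Hence in both cases
\[
T\bar\mu^2=o(\sqrt{n_b}\,\varrho)\quad\text{and}\quad T\bar\mu^2\to0.
\]
Let $\tilde Z=Z-\Ex Z$ and $\mathcal L=\exp(\mu'\tilde Z-|\mu|^2/2)$. Given $X$, this is the likelihood ratio of $Z+\mu$ to $Z$, and $\Ex[(\mathcal L-1-\mu'\tilde Z)^2|X]=e^{|\mu|^2}-1-|\mu|^2\leq(T\bar\mu^2)^2$. The Cauchy--Schwarz inequality gives
\[
\Ex|\mathcal S(\theta)|^2=\Ex[|\mathcal S^0|^2\mathcal L]\leq Cn_b,\qquad \Ex\mathcal S(\theta)=\Ex[\mathcal S^0\mathcal L]=\Ex[\mathcal S^0\mu'\tilde Z]+o(n_b\varrho).
\]
The sign changes of Step 1 remove the cross terms, so $\Ex[\mathcal S^0\mu'\tilde Z]=T\,\Ex[K_1v_1\mu_1\alpha_1(Z)\tilde Z_1]$. Since $n_b\to\infty$, the weighted $\tau$-quantile $\hat\eta$ of $Z$ tends to zero in probability, uniformly in $X_1$. Therefore, uniformly on $\{K_1>0\}$,
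\[
\Ex[\alpha_1(Z)\tilde Z_1|X_1]\to\Ex[(\tau-\one\{Z_1<0\})\tilde Z_1]=f_0(0).
\]
The part of $\mu_1$ that comes from $q^\circ$ contributes nothing in Case 1, and $O(T\epsilon h^{d+1})=O(n_b\varrho/\ell^4)$ in Case 2. Thus
\[
\Ex\mathcal S(\theta)=-n_b\Sigma\theta+o(n_b\varrho),\qquad \Sigma=2^{-d}f_0(0)\int vv'K(v)dv>0.
\]

\noindent\textbf{Step 3 (Convexity):} The individuals are independent and $Nn_b\varrho^2\to\infty$. So $(Nn_b\varrho)^{-1}\sum_i\mathcal S_i(\varrho w)\to-\Sigma w$ in mean square, uniformly over bounded sets of $w$. Integrating along a ray gives, for each $w$,
\[
\frac{\mathcal M(\varrho w)-\mathcal M(0)}{Nn_b\varrho^2}\ \to\ \frac12w'\Sigma w\quad\text{in probability}.
\]
For convex random functions, pointwise convergence in probability is uniform on compact sets \citep{pollard}. Hence all minimizers in $w$ tend to zero in probability. The corresponding slope is $\beta^\circ+Rw$.
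\end{proof}

\noindent\textbf{Proof of Theorem 1:}

\begin{proof}
By \eqref{sizes}, $\epsilon h^{-3}\leq\Lambda^{-1/2}$, $\epsilon\delta^{-2}\leq\ell^2\Lambda^{-1/2}$ and $\epsilon/(h\delta)\leq\ell T^{-1/6}$. Thus Lemma 1 applies with $(s,r)=(3,1)$, and Lemma 2 applies as well. The two QPEs are $\epsilon/h=\Lambda R/\ell^4$ apart, which proves (ii).

Lemma 3 proves (i) for Example 1. The set of LLQR slopes does not depend on the effects, so it has the same law under any fixed effects as under the mixture. By Lemma 2, the conclusion $\hat\beta^{LL}(1)=o_P(R)$ of Lemma 3 carries over to Example 2, where $\beta=0$.
\end{proof}

\subsection{Proof of Theorem 2}

One more comparison is needed for the lower bounds.

\begin{lemma}
The mixtures of the two models in Example 3 are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
For one individual, put $\tilde Y_t=\lambda+Z_t$. The outcomes are $\tilde Y_t+q_1(X_t)\cos(\tilde Y_t/\delta-\vartheta)$, where the angle $\vartheta$ equals $\lambda/\delta$ in one model and $\lambda/\delta+\pi$ in the other, modulo $2\pi$. Given $(X,\tilde Y)$, the variable $\lambda/\delta$ is normal with variance $1/((T+1)\delta^2)\geq\ell^2/2$. The $k$-th Fourier coefficient of the conditional law of $\vartheta$ thus has modulus at most $e^{-k^2\ell^2/4}$. In both models this law is within $Ce^{-\ell^2/4}$ of the uniform law in total variation. The distance between the mixtures is at most $CNe^{-\ell^2/4}$.
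\end{proof}

We turn to the procedure of Section 3. For an interval $I$ of length $\Delta$ and a bounded function $\varphi$, define
\[
Q_I(\varphi)=\iint\mathcal K_I(y,y')\varphi(y)\varphi(y')\,dy\,dy'=\Delta\sum_{j\geq0}2^{-2j/3}\|W_j\varphi\|^2,
\]
where $\|\cdot\|$ is the norm of $L^2(I)$.

\begin{lemma}
(i) On $I$, any antiderivative of $\varphi$ is uniformly within $CQ_I(\varphi)^{1/2}$ of a polynomial of degree at most $m$.

(ii) $Q_I(\varphi)^{1/2}\leq C\|\varphi\|_{(r)}\Delta^{r+1}$ for $1\leq r\leq m$.

(iii) $\iint\mathcal K_I^2\leq C\Delta^2$ and $\|\int\mathcal K_I(\cdot,y)\varphi(y)dy\|^2\leq\Delta Q_I(\varphi)$.
\end{lemma}

\begin{proof}
We have $\varphi-\Pi_0\varphi=\sum_jW_j\varphi$ in $L^2(I)$, and $W_j\varphi$ integrates to zero on each of the $2^j$ subintervals. Its integral from the left end of $I$ to any point is thus at most $(\Delta2^{-j})^{1/2}\|W_j\varphi\|$ in absolute value. Sum over $j$ and use the Cauchy--Schwarz inequality with $\sum_j2^{-j/3}<\infty$ to get (i). Taylor's theorem gives $\|W_j\varphi\|\leq\|\varphi-\Pi_j\varphi\|\leq C\|\varphi\|_{(r)}\Delta^{1/2}(\Delta2^{-j})^r$, which yields (ii). The $W_j$ are mutually orthogonal projections of rank $m2^j$. Hence the two quantities in (iii) equal $\Delta^2\sum_j2^{-4j/3}m2^j$ and $\Delta^2\sum_j2^{-4j/3}\|W_j\varphi\|^2$.
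\end{proof}

From now until the end of Lemma 7, the model is in $\cP(s,1)$ and $h$ is a fixed negative power of $T$. We write $a\lessapprox b$ if $a\leq\ell^Cb$. An event holds \textit{with overwhelming probability} (w.o.p.) if it fails with probability $O(T^{-k})$ for every $k$, uniformly over the class.

The procedure is unchanged when a constant is added to all outcomes of an individual, so we may take $\lambda_i=0$. Since $P[X_{it}\in D]\geq H^d/L$, Chernoff's bound shows that w.o.p.\ every individual has enough observations in $D$. By extending each time series indefinitely, we may therefore treat the blocks as independent i.i.d.\ samples from the law given $X_{it}\in D$. By (C2), the regressor density $p_i$ under this law satisfies $|D|p_i(x)=1+O(H)$.

Consider one round and condition on the earlier ones. Put $g=\tilde q-q$, and let $\|\cdot\|_D$ be the sup norm on $D$, so that $\|g\|_D\leq2dLH$. Let $F_i(\cdot|x)$ be the conditional distribution function of $u_{it}$. For a cell $B$, and for $B=D$, define
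\[
\Phi_{iB}(y)=\frac1{\pi_B}\int_B\big[F_i(y+g(x)|x)-\tau\big]p_i(x)dx,\qquad \varphi_{iB}=\Phi_{iB}'.
\]
Then $|\Phi_{iB}|\leq C$, and $\|\varphi_{iB}\|_{(r)}\leq C$ whenever the model is in $\cP(s,r)$. The residuals have the distribution function $G_i=\tau+\Phi_{iD}$, whose density is at least $1/(2L)$ on a fixed neighborhood of zero. Its $\tau$-quantile $\xi_i$ satisfies $|\xi_i|\leq\|g\|_D$. Since $n\Delta^2=\ell^2$, Hoeffding's inequality shows that w.o.p.
\begin{equation}\label{center}
|\hat\xi_i-\xi_i|\leq\Delta/4\quad\text{for all }i.
\end{equation}
Finally, put $Q_i(B,a)=Q_{I_i+a}(\varphi_{iB})$.

\begin{lemma}
The weights in \eqref{weights} exist and are bounded. Conditionally on the earlier rounds and on values $\hat\xi_i$ that satisfy \eqref{center}, the statistics of Step 2 obey
\begin{gather*}
\big|\Ex\hat S_i(B,a)-\Phi_{iB}(\xi_i+a)\big|\leq C\big[Q_i(B,a)^{1/2}+Q_i(D,0)^{1/2}+\Delta^{m+1}\big],\qquad \Var\hat S_i(B,a)\leq\frac{C\ell^2}{nh^d},\\
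\Ex\hat Q_i(B,a)=Q_i(B,a),\qquad \Var\hat Q_i(B,a)\leq C\Big[\frac{\Delta}{nh^d}Q_i(B,a)+\Big(\frac{\Delta}{nh^d}\Big)^2\Big].
\end{gather*}
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1 (Weights):} The variable $\sqrt n(U_l-\tau)$ converges in law to $\mathcal N(l,\tau(1-\tau))$. It has uniformly sub-Gaussian tails by Hoeffding's inequality, so its moments converge too. The $k$-th limiting moment is a monic polynomial of degree $k$ in $l$. The matrix $(\Ex[(\sqrt n(U_l-\tau))^k])_{k,l=0}^M$ thus tends to the product of a unit triangular matrix and a Vandermonde matrix, which is nonsingular. Condition \eqref{weights} is the linear system with this matrix and right-hand side $(1,0,\ldots,0)'$.

\noindent\textbf{Step 2 (Approximation on the rank scale):} Drop the index $i$, and put $\Psi(p)=\Phi_B(G^{-1}(p)+a)$ and $\mathcal J=\{p:|p-\tau|\leq\Delta G'(\xi)/8\}$. We claim that some polynomial $\mathsf p$ of degree at most $M$ satisfies
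\begin{equation}\label{approx}
\sup_{\mathcal J}|\Psi-\mathsf p|\leq C\big[Q_i(B,a)^{1/2}+Q_i(D,0)^{1/2}+\Delta^{m+1}\big].
\end{equation}
For $|z|\leq1/4$, the point $\xi+\Delta z$ is in $I$ by \eqref{center}. As $G'$ is Lipschitz,
\[
\mathcal G(z):=\frac{G(\xi+\Delta z)-\tau}{\Delta G'(\xi)}=z+O(\Delta).
\]
Put $\eta=Q_i(D,0)^{1/2}/\Delta$, which is $O(\Delta)$ by Lemma 5(ii). By Lemma 5(i), $\mathcal G(z)=z+\mathsf p_0(z)+O(\eta)$ for a polynomial $\mathsf p_0$ of degree at most $m$. Then $\mathsf p_0=O(\Delta)$ on $[-1/4,1/4]$, and the equivalence of norms on polynomials gives $\mathsf p_0'=O(\Delta)$ there.

For $|v|\leq1/8$, let $z(v)=\mathcal G^{-1}(v)$, $z_0(v)=v$ and $z_{k+1}(v)=v-\mathsf p_0(z_k(v))$. All these points are in $[-1/4,1/4]$. Since $z=v-\mathsf p_0(z)+O(\eta)$, we have $|z_0-z|\leq C\Delta$ and $|z_{k+1}-z|\leq C\Delta|z_k-z|+C\eta$. Hence $|z_m-z|\leq C(\Delta^{m+1}+\eta)$, and $z_m$ is a polynomial in $v$ of degree at most $m^m$.

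With $v=(p-\tau)/(\Delta G'(\xi))$ we have $\Psi(p)=\Phi_B(\xi+a+\Delta z(v))$. Replace $z$ by $z_m$, using that $\Phi_B$ is Lipschitz. Then replace $\Phi_B$ by its polynomial approximation on $I+a$ from Lemma 5(i). The result has degree at most $m^{m+1}$ in $p$ and satisfies \eqref{approx}.

\noindent\textbf{Step 3 (Moments of $\hat S_i$):} The ordered residuals in $\mathcal T'$ can be represented as $\tilde u_{(k_l)}=G^{-1}(U_l)$. Given them, $\hat S_i(B,a)$ has mean $\sum_lw_l\Psi(U_l)$ and variance at most $C/(n\pi_B)$, and $\pi_B\geq ch^d$. We have $P[U_l\notin\mathcal J]\leq2e^{-c\ell^2}$. The polynomial $\mathsf p$ is bounded on $\mathcal J$, and so it is $O(\Delta^{-M})$ on $[0,1]$. The bound on the mean now follows from \eqref{weights} and \eqref{approx}. Since $\Psi$ is bounded and varies by $O(\Delta)$ on $\mathcal J$, the conditional mean has variance $O(\Delta^2)=O(\ell^2/n)$.

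\noindent\textbf{Step 4 (Moments of $\hat Q_i$):} We have $P[X_t\in B,\ \tilde u_t\in dy]=\pi_B\varphi_B(y)dy$, which gives the mean. The statistic is a two-sample $U$-statistic. With $\mathcal K=\mathcal K_{I+a}$, its variance is at most
\[
\frac{2}{n\pi_B}\int\Big(\int\mathcal K(y,y')\varphi_B(y')dy'\Big)^2\varphi_B(y)dy+\frac{1}{(n\pi_B)^2}\iint\mathcal K(y,y')^2\varphi_B(y)\varphi_B(y')\,dy\,dy'.
\]
Now use $\varphi_B\leq C$ and Lemma 5(iii).
\end{proof}

\begin{lemma}
There is a random variable $V\geq0$ such that w.o.p., uniformly over $\cP(s,1)$,
\[
|\check\beta(s,h)-\beta|\lessapprox\frac{h^s+\sigma(h)+V}{h}\qquad\text{and}\qquad|\hat V(s,h)-V|\lessapprox\omega(h).
\]
On $\cP(s,r)$ with $1\leq r\leq m$, we also have $V\lessapprox T^{-(r+1)/2}$.
\end{lemma}

\begin{proof}
Put $Q(B,a)=N^{-1}\sum_iQ_i(B,a)$, and define $V$ as $\hat V$ is defined, with $Q$ in place of $\hat Q$. The last claim follows from Lemma 5(ii).

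\noindent\textbf{Step 1 (Medians):} Under the conditioning of Lemma 6, the $\nu$ averages over $i$ that enter a median are i.i.d. If each lies in a given interval with probability at least $3/4$, then the median does so with probability at least $1-e^{-\nu/8}$. The number of rounds, cells and shifts is polynomial in $T$. Therefore the bounds given by Chebyshev's inequality hold w.o.p.\ for all the medians at once.

Let $\bar\omega^2=\Delta/(\sqrt Nnh^d)$, so that $\bar\omega\lessapprox\omega(h)$. We obtain $|\hat Q-Q|\leq C(Q^{1/2}\bar\omega+\bar\omega^2)$. Considering the cases $Q\geq\bar\omega^2$ and $Q<\bar\omega^2$ gives $|(\hat Q\vee0)^{1/2}-Q^{1/2}|\leq C\bar\omega$. This proves the bound on $\hat V-V$.

Similarly, let $\bar\sigma=\ell(Nnh^d)^{-1/2}\lessapprox\sigma(h)$. Since $N^{-1}\sum_iQ_i^{1/2}\leq Q^{1/2}$,
\begin{equation}\label{score}
\Big|\hat S(B,a)-\frac1N\sum_i\Phi_{iB}(\xi_i+a)\Big|\leq C(\bar\sigma+V).
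\end{equation}

\noindent\textbf{Step 2 (Interpolation):} Let $g$ be a difference of two members of $\mathcal Q$. Any point of $D$ lies in a cube of side $h$ inside $D$. On that cube, the Taylor polynomial of $g$ of degree $\lceil s\rceil-1$ at the point is bounded by $\|g\|_D+Ch^s$. The equivalence of norms on polynomials gives the first of the inequalities
\begin{equation}\label{interp}
\|\nabla g\|_D\leq\frac Ch(\|g\|_D+h^s),\qquad \sup_{x\in B}|g(x)-g(x_B)|\leq CH(\|g\|_D+h^s).
\end{equation}
The second follows because a cell has side at most $Hh$.

\noindent\textbf{Step 3 (Contraction):} In a given round, put
\[
\bar f=\frac1N\sum_if_i(0|x_0),\qquad \bar\xi=\frac{1}{N\bar f}\sum_if_i(0|x_0)\xi_i,\qquad a_B=-g(x_B)-\bar\xi,
\]
and $\mathcal E=H\|g\|_D+h^s+\bar\sigma+V$. For $x\in D$ and $|y|\leq CH$, (C2) and (C4) give $F_i(y|x)-\tau=f_i(0|x_0)\,y\,(1+O(H))$. Together with $|D|p_i=1+O(H)$, \eqref{score} and \eqref{interp}, this yields
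\[
\hat S(B,a)=\bar f\,(a-a_B)+O(H|a-a_B|+\mathcal E)\quad\text{for all }a\in\mathcal A.
\]
As $|a_B|\leq4dLH$, some point of $\mathcal A$ is within $h^s$ of $a_B$. Hence $|\hat S(B,\hat a_B)|\leq C\mathcal E$. Since $\bar f\geq1/L$ and $H\to0$, it follows that $|\hat a_B-a_B|\leq C\mathcal E$, that is,
\[
\tilde q(x_B)+\hat a_B=q(x_B)-\bar\xi+O(\mathcal E).
\]
The number $\bar\xi$ does not depend on $B$. So the member of $\mathcal Q_h$ nearest to $q$ has range $O(\mathcal E)$ in Step 3 of the procedure, and the minimizer $\tilde q^+$ does too. Thus $g^+=\tilde q^+-q$ has range $O(\mathcal E)$ over the centers $x_B$. Using $g^+(x_0)=0$ and \eqref{interp}, we get $\|g^+\|_D\leq C\mathcal E+CH(\|g^+\|_D+h^s)$. For large $T$ this gives
\[
\|g^+\|_D\leq\tfrac12\|g\|_D+C(h^s+\bar\sigma+V).
\]
Because $2^{-\nu}\leq h^s$, the final error satisfies $\|g\|_D\leq C(h^s+\bar\sigma+V)$. The first inequality in \eqref{interp} completes the proof.
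\end{proof}

\noindent\textbf{Proof of Theorem 2:}

\begin{proof}
\noindent\textbf{Step 1 (Necessity):} Given $s$, $r$ and $\gamma$, take $h^{s-1}=T^{-\gamma}$ and $\epsilon=h^s\ell^{-r-2}$ in the examples. Then $\epsilon/h=T^{-\gamma}\ell^{-r-2}$, and condition (a) of Lemma 1 holds. If $\gamma\geq e_I(s,r)$, condition (b) holds too, by \eqref{balance} and $e_I(s,r)\geq1/2$. We apply Le Cam's argument three times.

First let $(s,r)=(s_j,r_j)$ and $\gamma=e_O(s)$. For the same effects, the Kullback--Leibler divergence of Example 1 from the reference model is at most $NT\epsilon^2h^d\to0$. Both are in $\cP_j$, so $\gamma_j\leq e_O(s_j)$.

Next let $(s,r)=(s_j,r_j)$ and $\gamma=e_I(s,r)$. Both models of Example 3 are in $\cP_j$, so Lemma 4 gives $\gamma_j\leq e_I(s_j,r_j)$.

Finally let $(s,r)=(s_j,r_k)$ and $\gamma=\max\{e_I(s,r),e_D(s)\}$. Condition (a) involves only $s_j$ and condition (b) only $r_k$. Hence Example 1 is in $\cP_j$ and Example 2 is in $\cP_k$. By \eqref{balance}, $\epsilon=O(\omega(h)/\ell^3)$. Lemma 2 gives $\min\{\gamma_j,\gamma_k\}\leq\gamma$.

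\noindent\textbf{Step 2 (Sufficiency for a pair):} Assume (i) and (ii), and let $m=\lceil\max_jr_j\rceil$. Put $\gamma_{jk}=\min\{\gamma_j,\gamma_k\}$. We construct estimators $\hat\beta_{jk}=\hat\beta_{kj}$ such that
\begin{equation}\label{pair}
|\hat\beta_{jk}-\beta|\lessapprox T^{-\gamma_{jk}}\quad\text{w.o.p.\ on }\cP_j\cup\cP_k.
\end{equation}
Let $s=\min\{s_j,s_k\}$, $r=\min\{r_j,r_k\}$ and $h^{s-1}=T^{-\gamma_{jk}}$. Both classes lie in $\cP(s,r)$. By (i), $\gamma_{jk}\leq e_O(s)$, so $\sigma(h)\leq Ch^s$.

If $\gamma_{jk}\leq e_I(s,r)$, take $\hat\beta_{jk}=\check\beta(s,h)$. Then \eqref{pair} follows from Lemma 7 and \eqref{balance}. By (i), this covers every pair for which $(s,r)$ is the index of one of the two classes, including $j=k$.

Otherwise we may label the pair so that $s=s_j<s_k$ and $r_j>r_k=r$. Now (ii) gives $\gamma_{jk}\leq e_D(s)$, and (i) gives $\gamma_{jk}\leq e_I(s,r_j)$. Hence $\omega(h)\leq Ch^s$ and $T^{-(r_j+1)/2}\leq h^s$. By Lemma 7, there is a constant $C_1$ such that $\hat V(s,h)\leq\ell^{C_1}h^s$ w.o.p.\ on $\cP_j$. Define
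\[
\hat\beta_{jk}=\begin{cases}\check\beta(s,h)&\text{if }\hat V(s,h)\leq\ell^{C_1}h^s,\\ \hat\beta_{kk}&\text{otherwise}.\end{cases}
\]
On either class, the first case implies w.o.p.\ that $V\lessapprox h^s$, and then $|\check\beta(s,h)-\beta|\lessapprox h^{s-1}$. The second case w.o.p.\ does not occur on $\cP_j$, and on $\cP_k$ it gives an error $\lessapprox T^{-\gamma_k}$. This proves \eqref{pair}.

\noindent\textbf{Step 3 (Sufficiency for the list):} Order the list so that $\gamma_1\geq\cdots\geq\gamma_J$, and let $\ell^{C_2}$ be a factor for which \eqref{pair} holds for all pairs. Accept $j$ if
\[
|\hat\beta_{jj}-\hat\beta_{jk}|\leq2\ell^{C_2}T^{-\gamma_k}\quad\text{for all }k>j.
\]
The index $J$ is always accepted. Let $\hat\beta=\hat\beta_{jj}$ for the smallest accepted $j$. On $\cP_k$, the index $k$ is accepted w.o.p., so the selected index $j$ is at most $k$. Then, w.o.p.,
\[
|\hat\beta-\beta|\leq|\hat\beta_{jj}-\hat\beta_{jk}|+|\hat\beta_{jk}-\beta|\leq3\ell^{C_2}T^{-\gamma_k}.
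\]
Both $\hat\beta$ and $\beta$ have norm at most $L\sqrt d$, so the exceptional event is negligible in the mean squared error.
\end{proof}

\subsection{Proof of Corollary 1}

\begin{proof}
In case (i), condition (ii) of Theorem 2 is empty.

In case (ii), adaptation is impossible exactly when
\[
\min\{e_O(s_1),e_O(s_2),e_I(s_1,r_1),e_I(s_2,r_2)\}>\max\{e_I(s_1,r_2),e_D(s_1)\}.
\]
The functions $e_O$ and $e_I$ are strictly increasing in each argument, so this reduces to three inequalities. The inequality $e_O(s_1)>e_I(s_1,r_2)$ means $\kappa>\kappa_-$. The inequality $e_O(s_1)>e_D(s_1)$ means $\kappa>1$, which follows because $\kappa_->1$. The inequality $\min\{e_I(s_1,r_1),e_I(s_2,r_2)\}>e_D(s_1)$ means $\kappa<\kappa_+$. Replacing the minimum in the definition of $\kappa_+$ by the strictly smaller number $e_I(s_1,r_2)$ gives $\kappa_+>2\kappa_--1$.

For (iii), if $\kappa\leq1$ then $e^*(s,r)\leq e_O(s)\leq e_D(s)$, so condition (ii) of Theorem 2 holds. Suppose $\kappa>1$. As $(s_1,r_2)$ ranges over $[2,\infty)\times[1,\infty)$, the number $\kappa_-$ takes every value greater than one. Choose it between $(\kappa+1)/2$ and $\kappa$, and take any $s_2>s_1$ and $r_1>r_2$. Then $\kappa_-<\kappa<2\kappa_--1<\kappa_+$.
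\end{proof}

\end{document}
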